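\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\biboptions{authoryear}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\def\X{\mb{X}}\def\Y{\mb{Y}}\def\W{\mb{W}}\def\P{\mb{P}}\def\Q{\mb{Q}}
\def\R{\mb{R}}\def\T{\mb{T}}\def\S{\mb{S}}\def\F{\mb{F}}\def\Hm{\mb{H}}
\def\E{\mb{E}}\def\Om{\mb{O}}\def\V{\mb{V}}\def\Z{\mb{Z}}\def\I{\mb{I}}
\def\w{\mb{w}}\def\p{\mb{p}}\def\q{\mb{q}}\def\vr{\mb{r}}\def\vt{\mb{t}}
\def\s{\mb{s}}\def\h{\mb{h}}\def\vu{\mb{u}}\def\vv{\mb{v}}\def\z{\mb{z}}
\def\e{\mb{e}}\def\f{\mb{f}}\def\g{\mb{g}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}
\def\cB{\mathcal{B}}\def\cC{\mathcal{C}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

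\begin{document}

\begin{frontmatter}

\title{The Limits of Improving Improved Kernel PLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Engstr{\o}m recently accelerated two steps of Improved Kernel Partial Least Squares (IKPLS), those computing the $\X$ rotations, $\R$, and the $\Y$ loadings, $\Q$. This article determines how far these steps can be improved in exact arithmetic. With $K$ predictors, $M\geq2$ responses, and $A$ components, the optimal cost of $\R$ is $\Theta(KA\min(A,M))$ operations, whereas the current cost is $\Theta(KA^2)$. The upper bound comes from a short recurrence that obtains the rotations from the $\Y$ loadings. The lower bound holds for every implementation of the step, on almost every dataset with enough objects. When $M/K\to0$ and $\min(A,M)\to\infty$, the optimal leading constants are also found, for both additions and multiplications. For $\Q$, the one case left unimproved, $K\leq M$, cannot be removed: loading $a$, $2\leq a<K$, requires at least $(K-a+1)(M-2)/4$ multiplications. The bounds for individual components allow unlimited free preprocessing of earlier components.
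\end{abstract}

\begin{keyword}
partial least squares \sep lower bounds \sep algebraic complexity \sep short recurrences
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Partial Least Squares (PLS) is a standard calibration method in chemometrics \citep{wold2001}. Model selection calls for many fits, and the two Improved Kernel PLS (IKPLS) algorithms of \citet{dayal1997} were designed to make each fit cheap.

\citet{engstrom2026} revisited two steps that these algorithms share. His evaluation of the $a$th $\X$ rotation parallelizes well but keeps the original count of $2K(a-1)$ multiplications. For the $\Y$ loadings, he found an identity among already computed quantities that lowers the cost from $\Theta(KM)$ to $\Theta(M)$, unless $M\geq2$ and $K\leq M$. It is natural to ask whether further identities could shorten the first step or cover the remaining case of the second.

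In this article, I answer both questions. One further identity computes each rotation with $2KM+\Theta(M)$ multiplications, however large $a$ is. Conversely, I prove that rotation $a$ requires $m(K-1-m)$ additions and half as many multiplications, where $m=\min(a-2,M,K-a+1)$. These bounds determine the order of the optimal total cost, and its leading constants when $M/K\to0$ and $\min(A,M)\to\infty$. Finally, when $K\leq M$, each $\Y$ loading with $2\leq a\leq K/2$ requires $\Omega(KM)$ multiplications.

Short recurrences are classical for one response. In that case, $\P^\top\W$ is bidiagonal \citep{manne1987}, PLS is the conjugate gradient method \citep{phatak2002}, and the identity used here is the expansion of a search direction in residuals given by \citet{hestenes1952}. For several responses, $\P^\top\W$ is in general a full triangular matrix. Block conjugate gradient methods do have recurrences with $\Theta(M)$ vectors \citep{oleary1980,birk2012}, but they expand their search space in a fixed order and do not produce the PLS components. I am not aware of an earlier short recurrence for the rotations with several responses, or of a lower bound for either step.

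The lower bounds use the parameter counting of \citet{motzkin1955} and \citet{belaga1958}. See \citet{winograd1970} for matrix-vector products with preprocessing, \citet[Chapter~5]{burgisser1997} for an exposition, and \citet{frandsen2001} for on-line problems in history-dependent computation trees. Bounds for a general matrix and an unrelated vector do not transfer directly to IKPLS. Indeed, the product that Engstr{\o}m eliminated is a dense matrix-vector product. The main work below is to construct, near any dataset, families of datasets in which enough of the IKPLS quantities vary independently.

Section~\ref{sec:nomenclature} fixes the notation, and Section~\ref{sec:upper} gives the faster computation of $\R$. Section~\ref{sec:tools} defines the cost model and constructs the datasets. Sections~\ref{sec:lower_r} and~\ref{sec:lower_q} prove the lower bounds for $\R$ and $\Q$. Section~\ref{sec:counts} compares operation counts, and Section~\ref{sec:conclusion} concludes.

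\section{Nomenclature}\label{sec:nomenclature}
The notation follows \citet{dayal1997} and \citet{engstrom2026}, with a few abbreviations added.

\medskip
\begin{tabular}{@{}ll@{}}
$\X$, $\Y$ & predictors ($N\times K$) and responses ($N\times M$).\\
$\W$, $\P$, $\R$ & weights, loadings, and rotations for $\X$ ($K\times A$).\\
$\Q$, $\T$ & loadings for $\Y$ ($M\times A$) and scores ($N\times A$).\\
$\w_a$, $\W_a$ & column $a$ and the first $a$ columns of $\W$; likewise for $\P,\R,\Q,\T$.\\
$\S_a$ & $(\X^\top\Y)_a$, that is, $\X^\top\Y$ after $a-1$ deflations.\\
$\lambda_a$ & the largest eigenvalue of $\S_a\S_a^\top$.\\
$\tau_a$, $\s_a$, $\h_a$ & $\norm{\vt_a}^2$, $\tau_a\q_a$, and $\s_a/\lambda_a$, respectively.\\
$\Hm_a$ & the matrix with columns $\h_1,\ldots,\h_a$ ($M\times a$).
\end{tabular}
\medskip

A \emph{dataset} is a pair $(\X,\Y)$ of real matrices. Step 1 of IKPLS forms $\S_1=\X^\top\Y$. For each component, step 2 finds a unit eigenvector $\w_a$ of $\S_a\S_a^\top$ for $\lambda_a$. It does so directly if $K\leq M$, and from an eigenvector $\tilde\q_a$ of $\S_a^\top\S_a$ if $M<K$. Steps 3, 4, and 5 are
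\begin{gather}
\vr_a=\w_a-\R_{a-1}(\P_{a-1}^\top\w_a),\label{eq:step3}\\
\vt_a=\X\vr_a,\qquad \p_a=\X^\top\vt_a/\tau_a,\qquad \q_a=\S_a^\top\vr_a/\tau_a,\label{eq:step4}\\
\S_{a+1}=\S_a-\p_a\s_a^\top.\label{eq:step5}
\end{gather}
IKPLS algorithm 2 obtains the same $\tau_a$ and $\p_a$ from $\X^\top\X\vr_a$, and all results apply to both algorithms. Extraction stops if $\S_a$ or $\vt_a$ vanishes.

For definiteness, the eigensolver returns a unit vector whose first non-zero entry is positive. Changing the sign of $\w_a$ changes the signs of the vectors of component $a$ and nothing else.

The scores are mutually orthogonal \citep{hoskuldsson1988}. I also use the following relations from \citet[Lemmas 1 and 2 and the proof of Theorem~1]{engstrom2026}:
\begin{equation}\label{eq:known}
\P_a^\top\R_a=\I,\qquad \R_{a-1}^\top\S_a=\mb0,\qquad \s_a=\S_a^\top\w_a.
\end{equation}
By Equation~\eqref{eq:step3}, $\R_a$ and $\W_a$ have the same column space. Hence $\W_{a-1}^\top\S_a=\mb0$, and the weights are orthonormal because $\w_a\in\col(\S_a)$. The eigenvector equation and Equation~\eqref{eq:step5} then give
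\begin{equation}\label{eq:h}
\norm{\s_a}^2=\lambda_a,\qquad \s_a^\top\h_a=1,\qquad \S_a\h_a=\w_a,\qquad \S_{a+1}\h_a=\w_a-\p_a.
\end{equation}

\section{Improved computation of \texorpdfstring{$\R$}{R}}\label{sec:upper}
Equation~\eqref{eq:step3} can be replaced by
\begin{equation}\label{eq:direct}
\vr_a=\w_a+\W_{a-1}(\Hm_{a-1}^\top\s_a).
\end{equation}
Accumulating the $K\times M$ matrix $\F_a=\W_a\Hm_a^\top$ turns this into the short recurrence
\begin{equation}\label{eq:short}
\vr_a=\w_a+\F_{a-1}\s_a,\qquad \F_a=\F_{a-1}+\w_a\h_a^\top,\qquad \F_0=\mb0.
\end{equation}
Throughout this section, the operation counts assume $M<K$. By Theorem~1 of \citet{engstrom2026}, $\s_a=\sqrt{\lambda_a}\,\tilde\q_a$ and $\h_a$ are then available from step 2 in $\Theta(M)$ operations.

\subsection{Correctness}

\begin{theorem}[Correctness, Equations~\eqref{eq:direct} and~\eqref{eq:short}]\label{thm:identity}
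Equations~\eqref{eq:step3}, \eqref{eq:direct}, and~\eqref{eq:short} give the same $\vr_a$, for all $K$ and $M$ and every extracted component.
\begin{proof}
Let $i\leq a$. By Equations~\eqref{eq:step4}--\eqref{eq:known},
\[
\S_i^\top\vr_a=\S_a^\top\vr_a+\sum_{j=i}^{a-1}\s_j\,\p_j^\top\vr_a=\s_a.
\]
Since $\w_i=\S_i\h_i$, it follows that $\w_i^\top\vr_a=\h_i^\top\s_a$, which equals $1$ for $i=a$. Expanding $\vr_a$ in the orthonormal basis $\w_1,\ldots,\w_a$ gives Equation~\eqref{eq:direct}, and hence Equation~\eqref{eq:short}.
\end{proof}
\end{theorem}

\subsection{Runtime}

\begin{proposition}\label{prop:simple}
Given $\s_a$ and $\h_a$, Equation~\eqref{eq:direct} uses $(K+M)(a-1)$ multiplications and Equation~\eqref{eq:short} uses $2KM$. Each uses at most as many additions.
\begin{proof}
Equation~\eqref{eq:direct} has two matrix-vector products, of sizes $(a-1)\times M$ and $K\times(a-1)$. Equation~\eqref{eq:short} has one matrix-vector product and one rank-one update, both of size $K\times M$.
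\end{proof}
\end{proposition}

The next proposition removes the remaining constant factors. Its purpose is to show that the lower bounds are sharp. Define
\[
\Lambda=K\sum_{a=1}^A\min(a-1,M),\qquad\text{so that}\qquad \Lambda\geq \tfrac12KA\,(\min(A,M)-1).
\]

\begin{proposition}\label{prop:sharp}
Let $M/K\to0$ and $\min(A,M)\to\infty$. Step 3 can be carried out for all $A$ components with $(1+o(1))\Lambda$ additions. It can also be carried out with $(\frac12+o(1))\Lambda$ multiplications.
\begin{proof}
Work of $O(K)$ per component totals $o(\Lambda)$. For $a\leq M$, use Equation~\eqref{eq:direct}, at a cost of $(1+o(1))K(a-1)$.

If $A>M$, let $b=\lfloor\sqrt M\rfloor$ and form $\F_j$ only when $b$ divides $j$. Each such update multiplies a $K\times b$ matrix by a $b\times M$ matrix. Applying the $O(b^{2.81})$ algorithm of \citet{strassen1969} to $b\times b$ blocks, all updates together cost $O(KMAb^{-0.19})=o(\Lambda)$. For $a>M$, let $j$ be the largest multiple of $b$ below $a$ and evaluate
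\[
\vr_a=\w_a+\F_j\s_a+\sum_{j<i<a}\w_i(\h_i^\top\s_a).
\]
This costs $KM+O(Kb)$ additions, which proves the first claim.

For the second claim, apply the identity of \citet{winograd1968},
\begin{equation}\label{eq:winograd}
x_1y_1+x_2y_2=(x_1+y_2)(x_2+y_1)-x_1x_2-y_1y_2,
\end{equation}
to successive pairs of columns in the products with $\W_{a-1}$ and $\F_j$. A $K\times n$ matrix is then applied with at most $(K+1)\lceil n/2\rceil$ multiplications, once the sum of the terms $x_1x_2$ is known for each row. Maintaining these sums costs $O(K)$ per component for $\W_{a-1}$ and $O(KM)$ per update for $\F_j$. Both totals are $o(\Lambda)$.
\end{proof}
\end{proposition}

\section{Cost model and hard datasets}\label{sec:tools}

\subsection{Cost model}
The \emph{history} of component $a$ consists of $\S_i,\w_i,\vr_i,\vt_i,\q_i$ for $i\leq a-1$ and $\p_i$ for $i\leq a-2$. Thus, it contains all earlier components except for the latest $\X$ loading, $\p_{a-1}$.

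A \emph{step program} is a finite computation tree over the reals, which may depend on $N$, $K$, $M$, and $a$. Its instructions are additions (including subtractions), multiplications (including divisions and square roots), and branches on the sign of a value. Each leaf names the output values. The program has finitely many inputs, supplied at no cost. \emph{Old inputs} are arbitrary real functions of the history. \emph{New inputs}, which include all constants, are specified in Sections~\ref{sec:lower_r} and~\ref{sec:lower_q}.

I use two facts about semialgebraic sets \citep[Chapter~2]{bochnak1998}. First, the image of a semialgebraic subset of $\mathbb R^L$ under a semialgebraic map is a finite union of smooth manifolds of dimension at most $L$. Finitely many such images therefore cannot cover a manifold of larger dimension. Second, a semialgebraic set with empty interior has measure zero.

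The next lemma is the classical counting argument, adapted to branching and arbitrary free inputs. Points of a $d$-dimensional space are in \emph{general position} if every $d+1$ of them are affinely independent.

\begin{lemma}\label{lem:count}
Let $\cZ$ be a smooth $D$-dimensional manifold of linear maps on a $d$-dimensional space $\cU$, and let $\cB\subset\cU$ be an infinite set in general position. Suppose that a program outputs $\Z\vv$ for every $(\Z,\vv)\in\cZ\times\cB$, where the old inputs depend only on $\Z$ and the new inputs only on $\vv$. Then there is one pair $(\Z,\vv)$ on which the program
\begin{itemize}
\item[\textbf{a)}] reads at least $D$ old inputs;
\item[\textbf{b)}] performs at least $D/2$ multiplications;
\item[\textbf{c)}] performs at least $D$ additions, provided that some $\e\in\cU$ has the same image $\f$ under all $\Z\in\cZ$, and $\f$ has no zero entry.
\end{itemize}
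\begin{proof}
If the tree has $n$ leaves, fix $nd+1$ points of $\cB$. For each $\Z$, some $d+1$ of them follow the same path. Hence $\cZ$ is a finite union of classes, each with a common path and common points $\vv_0,\ldots,\vv_d$. Suppose that no pair satisfies all the applicable claims. The path of each non-empty class then violates one of them. I show that such a class is covered by finitely many semialgebraic images with fewer than $D$ parameters, which is a contradiction.

Fix a class. Regard each value on its path as a vector in $\mathbb R^{d+1}$, with one entry for each $\vv_i$. New inputs are fixed vectors, and old inputs are multiples of the all-ones vector $\mb1$. Below, $\beta$ denotes a scalar that may depend on $\Z$ in any way, and $\g$ denotes a semialgebraic function of the parameters introduced so far.

\textbf{a)} Take the old inputs that are read as parameters. They determine the outputs $\Z\vv_i$ semialgebraically, and these determine $\Z$ linearly.

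\textbf{b)} Write each value as $\g+\beta\mb1$. Inputs have this form, and additions preserve it. At a multiplication, declare the scalars $\beta$ of the operands to be parameters. The result then has the form $\g$. With $L$ multiplications, the differences $\Z(\vv_i-\vv_0)$ are therefore semialgebraic functions of at most $2L$ parameters. They determine $\Z$, because the vectors $\vv_i-\vv_0$ span $\cU$.

\textbf{c)} Write each value as $\beta\g$. Inputs have this form, and products, quotients, and square roots preserve it, the last since $\sqrt{\beta\g}=\sqrt{|\beta|}\sqrt{|\g|}$ entrywise. An addition $\beta\g\pm\beta'\g'$ equals $\beta(\g+\gamma\g')$ with one new parameter $\gamma$ if $\beta\neq0$, and equals $\pm\beta'\g'$ otherwise. Split the class into finitely many parts according to these alternatives. In each part, output $j$ is $\beta_j\g_j$, with at most one parameter per addition. Write $\e=\sum_i\alpha_i\vv_i$ with fixed $\alpha_i$. Then
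\[
\beta_j\sum_i\alpha_i(\g_j)_i=f_j\neq0.
\]
Thus each $\beta_j$, and hence $\Z$, is a semialgebraic function of the parameters.
\end{proof}
\end{lemma}

\subsection{Hard datasets}
Call a dataset \emph{$b$-regular} if IKPLS extracts at least $b$ components and $\lambda_1,\ldots,\lambda_b$ are simple eigenvalues. For such a dataset, define the residuals $\E=\X-\T_b\P_b^\top$ and $\Y_0=\Y-\T_b\Q_b^\top$. The proof of Theorem~\ref{thm:identity} gives $\Y^\top\vt_i=\S_1^\top\vr_i=\s_i$. With orthogonality of the scores and Equations~\eqref{eq:step4}--\eqref{eq:known}, this yields
\begin{equation}\label{eq:residual}
\T_b^\top\E=\mb0,\qquad \T_b^\top\Y_0=\mb0,\qquad \E\W_b=\mb0,\qquad \E^\top\Y_0=\S_{b+1}.
\end{equation}
If $\S_{b+1}\neq\mb0$, then $\w_{b+1}\in\row(\E)$, so $\vt_{b+1}=\E\w_{b+1}\neq\mb0$ and another component is extracted.

The following lemma runs IKPLS backwards. It shows that the weights, the vectors $\h_i$, and the final deflated matrix can be prescribed.

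\begin{lemma}\label{lem:perturb}
Let $(\X,\Y)$ be $b$-regular, $b\geq0$. Let $\Om$ be an orthogonal matrix sufficiently near $\I$, let $\h_i'$ be sufficiently near $\h_i$ for $i\leq b$, and let $\S'_{b+1}$ be sufficiently near $\S_{b+1}$, with $\col(\Om^\top\S'_{b+1})\subseteq\row(\E)$. Then there is a $b$-regular dataset whose run has, up to the signs of its components, the weights $\Om\w_i$, the vectors $\h_i'$, the scores $\vt_i$ $(i\leq b)$, and the deflated matrix $\S'_{b+1}$. This dataset tends to $(\X,\Y)$ as the perturbations tend to zero.
\begin{proof}
Put $\w_i'=\Om\w_i$, $\s_i'=\h_i'/\norm{\h_i'}^2$, and $\q_i'=\s_i'/\tau_i$. For $i=b,\ldots,1$, define
\begin{equation}\label{eq:backward}
\p_i'=\w_i'-\S'_{i+1}\h_i',\qquad \S_i'=\S'_{i+1}+\p_i'\s_i'^\top.
\end{equation}
The dataset is
\[
\X'=\T_b\P_b'^\top+\E\Om^\top,\qquad
\Y'=\T_b\Q_b'^\top+\Y_0+(\E^\top)^+(\Om^\top\S'_{b+1}-\S_{b+1}),
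\]
where $+$ denotes the pseudoinverse. All primed quantities are continuous in the perturbations. By Equation~\eqref{eq:h}, they equal the unprimed ones when the perturbations vanish.

Since $\E\W_b=\mb0$, we have $\W_b'^\top\S'_{b+1}=\mb0$. Downward induction in Equation~\eqref{eq:backward} gives $\W_i'^\top\S'_{i+1}=\mb0$ and $\p_i'^\top\w_j'=\delta_{ij}$ for $j\leq i$. Consequently, $\S_i'^\top\w_i'=\s_i'$ and $\S_i'\h_i'=\w_i'$. Thus $\w_i'$ is an eigenvector of $\S_i'\S_i'^\top$ with eigenvalue $\norm{\s_i'}^2$. By continuity, this eigenvalue is the largest and is simple.

The matrix $\P_b'^\top\W_b'$ is unit upper triangular, so Equation~\eqref{eq:step3} produces $\R_b'=\W_b'(\P_b'^\top\W_b')^{-1}$. Equation~\eqref{eq:residual} now gives
\[
\X'\R_b'=\T_b,\qquad \X'^\top\vt_i=\tau_i\p_i',\qquad
\X'^\top\Y'=\sum_{i=1}^b\p_i'\s_i'^\top+\S'_{b+1}=\S_1'.
\]
The primed quantities therefore satisfy all five steps of IKPLS for $(\X',\Y')$.
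\end{proof}
\end{lemma}

For the rest of this section, fix a non-empty open set $\Omega$ of datasets and assume
\begin{equation}\label{eq:sizes}
M\geq2,\qquad 2\leq a<K,\qquad N\geq\min(K,M+a-1).
\end{equation}
Let $k=\min(M,K-a+1)$, so that $k\geq2$.

\begin{lemma}\label{lem:base}
The set $\Omega$ contains an $a$-regular dataset for which $\rank\S_a=k$, $\rank\S_{a-1}=\min(M,k+1)$, $\Hm_{a-2}$ has full rank, and $\h_{a-1}^\top\s_a\neq0$.
\begin{proof}
Start in $\Omega$ with $\X$ of full rank, and make each perturbation small enough to preserve both properties. For $b=0,\ldots,a-1$ in turn, use Lemma~\ref{lem:perturb} with $\Om=\I$ to give $\S_{b+1}$ rank $\min(M,\rank\E)$ and a simple, positive largest singular value. This is possible because
\[
k\leq\min(N,K)-b\leq\rank\E\leq K-b.
\]
For $b=a-1$, the resulting rank is $k$.

Next, keep $\S_a$ fixed and perturb $\h_1,\ldots,\h_{a-1}$ so that $\Hm_{a-2}$ has full rank, $\h_{a-1}^\top\s_a\neq0$, and, if $k<M$, $\h_{a-1}\notin\row(\S_a)$. Since $\s_{a-1}\in\row(\S_{a-1})$, Equation~\eqref{eq:step5} shows that $\row(\S_{a-1})$ is spanned by $\row(\S_a)$ and $\h_{a-1}$. This gives the rank of $\S_{a-1}$.
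\end{proof}
\end{lemma}

Call such a dataset a \emph{base}. Unprimed quantities now refer to a fixed base, and $\E=\X-\T_{a-1}\P_{a-1}^\top$. Write
\[
\S=\S_{a-1},\qquad \cV=\col(\S_a),\qquad \cU=\cV\oplus\operatorname{span}(\w_{a-1}).
\]
The sum is orthogonal, $\dim\cU=k+1$, and $\col(\W_{a-2})\subseteq\cU^\perp$. Equation~\eqref{eq:h} gives $\p_{a-1}\in\cU$, so $\col(\S)\subseteq\cU$.

\begin{lemma}\label{lem:family}
There are an infinite set $\cC\subset\cU$ and a sign $\varepsilon$ with the following property. For each $\vu\in\cC$, each orthogonal $\Om$ near $\I$ that fixes $\cU$ pointwise, and each $\Hm'$ near $\Hm_{a-2}$, there is an $a$-regular dataset in $\Omega$ such that
\begin{itemize}
\item[\textbf{a)}] its history depends only on $(\Om,\Hm')$, and its $\S_{a-1}$, $\s_{a-1}$, and $\vt_{a-1}$ are those of the base;
\item[\textbf{b)}] its loading $\p'_{a-1}$ depends only on $\vu$;
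\item[\textbf{c)}] $\vr_a'=\varepsilon(\I+\Om\W_{a-2}\Hm'^\top\S^\top)\vu$ and $\q_a'=\varepsilon\,\S^\top\vu/\norm{\E\vu}^2$.
\end{itemize}
The neighborhoods do not depend on $\vu$. Moreover, the points $\vu\in\cC$ are in general position in $\cU$, and so are the points $\vu/\norm{\E\vu}^2$.
\begin{proof}
Let $\S^\circ=\S-\w_{a-1}\s_{a-1}^\top$, $\boldsymbol\Phi=\S^\circ\S^{\circ\top}$, and $\z_0=\S_a\h_{a-1}$. By Equations~\eqref{eq:step5} and~\eqref{eq:h},
\[
\S_a=\S^\circ+\z_0\s_{a-1}^\top,\qquad \S^\circ\s_{a-1}=\mb0,\qquad \col(\S^\circ)\subseteq\cV.
\]
Consider the cylinder of points $\vu=\w+\nu\w_{a-1}$, where $\w\in\cV$ is a unit vector and $\nu\in\mathbb R$. For $\nu\neq0$, define
\[
\z=\nu\w-\frac{(\I-\w\w^\top)\boldsymbol\Phi\w}{\lambda_{a-1}\nu}\in\cV,\qquad \S_a'=\S^\circ+\z\s_{a-1}^\top.
\]
We have $\S_a'\S_a'^\top=\boldsymbol\Phi+\lambda_{a-1}\z\z^\top$. The displayed $\z$ is the unique vector with $\z^\top\w=\nu$ that makes $\w$ an eigenvector of this matrix, as is seen by projecting the eigenvector equation onto $\w^\perp$. In particular, $\z=\z_0$ at the point $\vu_0$ given by $\w=\w_a$ and $\nu=\z_0^\top\w_a=\h_{a-1}^\top\s_a\neq0$. For $\vu$ near $\vu_0$, continuity shows that $\w$ belongs to the largest eigenvalue, which is simple.

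Apply Lemma~\ref{lem:perturb} with $b=a-1$ to $\Om$, the columns of $\Hm'$, the unchanged $\h_{a-1}$, and $\S_a'$. Equation~\eqref{eq:backward} gives $\p'_{a-1}=\w_{a-1}-\z$ and $\S'_{a-1}=\S$. The remaining backward steps do not involve $\vu$, and the sign of component $i$ is determined by $\S_i'$. This proves \textbf{a)} and \textbf{b)}.

Step 2 returns $\w_a'=\varepsilon\w$, where the sign $\varepsilon$ depends only on $\vu$. Hence
\begin{gather*}
\s_a'=\varepsilon(\S^{\circ\top}\w+\nu\s_{a-1})=\varepsilon\,\S^\top\vu,\qquad
\h_{a-1}^\top\s_a'=\varepsilon\nu,\\
\vt_a'=\varepsilon\,\E\Om^\top\w=\varepsilon\,\E\vu.
\end{gather*}
Together with Equation~\eqref{eq:direct}, this proves \textbf{c)} with a sign that may depend on $\vu$.

It remains to choose $\cC$. The condition that $\vu$, or $\vu/\norm{\E\vu}^2$, lies on a given affine hyperplane has the form $\ell(\vu)=\gamma$, or $\ell(\vu)=\gamma\norm{\E\vu}^2$, for a non-zero linear form $\ell$ on $\cU$. Neither equation holds on the whole cylinder, because the left side is odd and not identically zero, while the right side is even. The cylinder is a connected analytic manifold since $k\geq2$, so each solution set is nowhere dense in it. We can therefore choose points near $\vu_0$ one at a time, avoiding in both sequences the affine hulls of all sets of at most $k+1$ earlier points. Let $\cC$ be an infinite subsequence on which $\varepsilon$ is constant.
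\end{proof}
\end{lemma}

\section{Lower bound for \texorpdfstring{$\R$}{R}}\label{sec:lower_r}

\subsection{One component}
In this section, the new inputs are arbitrary functions of $(\S_{a-1},\vt_{a-1},\p_{a-1})$. They include $\S_a$, everything computed in step 2, and any factorization of $\S_a$.

\begin{theorem}[Lower bound, $\R$]\label{thm:r}
Assume Equation~\eqref{eq:sizes} and $a\geq3$. Let
\[
m_a=\min(a-2,\,M,\,K-a+1),\qquad D_a=m_a(K-1-m_a).
\]
Suppose that a step program outputs $\vr_a$ on all $a$-regular datasets in a non-empty open set $\Omega$. Then, on one of these datasets, it reads at least $D_a$ old inputs and performs at least $D_a$ additions and at least $D_a/2$ multiplications.
\begin{proof}
Choose a base in $\Omega$ and consider the datasets of Lemma~\ref{lem:family}. On them, the program outputs $\Z\vv$, where $\vv=\varepsilon\vu$ and $\Z$ is the restriction to $\cU$ of
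\[
\I+\F'\S^\top,\qquad \F'=\Om\W_{a-2}\Hm'^\top.
\]
For each attainable $\Z$, fix one pair $(\Om,\Hm')$ that attains it. The old inputs then depend only on $\Z$, and the new inputs only on $\vv$. I now find a $D_a$-dimensional manifold of attainable maps that send a common $\e$ to a common $\f\neq\mb0$.

\textbf{a)} \textit{The case $M\leq K-a+1$.}
Here $\dim\cU=M+1$, and $\S^\top$ maps $\cU$ onto $\mathbb R^M$. Thus $\F'\mapsto\Z$ is affine and injective. A non-zero $\e\in\cU$ with $\S^\top\e=\mb0$ satisfies $\Z\e=\e$ for all $\Z$.

The matrix $\F_{a-2}=\W_{a-2}\Hm_{a-2}^\top$ has rank $m_a$. Every nearby matrix $\F'$ of rank $m_a$ with columns in $\cU^\perp$ is attainable. Indeed, some orthogonal $\Om$ near $\I$ fixes $\cU$ pointwise and carries $\col(\F_{a-2})$ to $\col(\F')$. Then $\Hm'=\F'^\top\Om\W_{a-2}$ is near $\Hm_{a-2}$, and $\Om\W_{a-2}\Hm'^\top=\F'$ because $\col(\F')\subseteq\col(\Om\W_{a-2})$. Since $\dim\cU^\perp=K-M-1$, these matrices form a manifold of dimension
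\[
m_a\bigl((K-M-1)+M-m_a\bigr)=D_a.
\]

\textbf{b)} \textit{The case $M>K-a+1$.}
Here $\rank\S=\dim\cU=K-a+2$, so $\col(\S)=\cU$ and $\col(\W_{a-2})=\cU^\perp$. Take $\Om=\I$, so that $\F'\S^\top=\W_{a-2}(\S\Hm')^\top$. The columns of $\S\Hm'$ range independently over open subsets of $\cU$. Hence $\Z-\I$ ranges over a neighborhood of its base value among all linear maps from $\cU$ to $\cU^\perp$. Keep the maps that agree with the base on $\e=\w_{a-1}$. Their common value $\f$ lies in $\e+\cU^\perp$ and is non-zero. They form a manifold of dimension $(a-2)(K-a+1)$. This equals $D_a$, because the two factors sum to $K-1$ and the smaller is $m_a$.

In both cases, replacing $\X$ by $\X\boldsymbol\Theta^\top$ for a small rotation $\boldsymbol\Theta$ gives another base in $\Omega$ and replaces $\f$ by $\pm\boldsymbol\Theta\f$. We may therefore assume that $\f$ has no zero entry. Lemma~\ref{lem:count} completes the proof.
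\end{proof}
\end{theorem}

When $m_a=M$, the bound is $KM-M(M+1)$. The formula $\vr_a=\w_a+\F_{a-1}\s_a$ is a step program with $KM$ additions and $KM$ old inputs. Both its arithmetic and the amount of stored data that it reads are therefore optimal up to an additive term $M(M+1)$.

\subsection{Full fit}
An \emph{implementation of step 3} is a finite computation tree, with the instructions above, that works in rounds $a=1,\ldots,A$ and keeps its memory between rounds. In round $a$, it may read $\S_i$ and the results of step 2 for $i\leq a$, and $\vt_i,\tau_i,\p_i,\q_i$ for $i<a$. It must then output $\vr_a$, which step 4 needs in order to continue. Equation~\eqref{eq:step3} and all the methods of Section~\ref{sec:upper} are implementations.

\begin{corollary}[Optimal cost of $\R$]\label{cor:total}
Let $M\geq2$, $3\leq A<K$, and $N\geq\min(K,M+A-1)$.
\begin{itemize}
\item[\textbf{a)}] Every implementation of step 3 performs, on almost every dataset, at least $\sum_{a=3}^AD_a$ additions and at least half that number of multiplications.
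\item[\textbf{b)}] The optimal number of operations is $\Theta(KA\min(A,M))$.
\item[\textbf{c)}] If $M/K\to0$ and $\min(A,M)\to\infty$, the optimal number of additions is $(1+o(1))\Lambda$, and the optimal number of multiplications is $(\frac12+o(1))\Lambda$.
\end{itemize}
\begin{proof}
\textbf{a)} At the start of round $a$, the memory and the position in the tree are functions of the history. Supply them as old inputs, and recover the position by sign tests. Round $a$ then becomes a step program with the same arithmetic. Consider the datasets that are not $a$-regular, or on which round $a$ uses fewer than $D_a$ additions or fewer than $D_a/2$ multiplications. They form a semialgebraic set, which has empty interior by Theorem~\ref{thm:r} and hence measure zero. Outside the union of these sets, the bounds can be summed over $a$.

\textbf{b)} Since $m_a\leq(K-1)/2$, we have $D_a\geq m_a(K-1)/2$. For $3\leq a\leq(A+3)/2$, $m_a=\min(a-2,M)$. These terms alone sum to at least a constant times $KA\min(A,M)$. For the upper bound, use Equation~\eqref{eq:step3} if $A\leq M$ and Equation~\eqref{eq:short} otherwise.

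\textbf{c)} Uniformly in $a$, $K-1-m_a=(1-o(1))K$. Also, $m_a\geq\min(a-1,M)-1$ unless $K-a+1<M$. There are at most $M$ exceptional indices, and they occur only if $A>K-M$. In that case, they contribute at most $KM^2=o(\Lambda)$ to $\Lambda$. As $KA=o(\Lambda)$, it follows that $\sum_aD_a\geq(1-o(1))\Lambda$. Proposition~\ref{prop:sharp} gives the matching upper bounds.
\end{proof}
\end{corollary}

Equation~\eqref{eq:step3} uses $KA(A-1)$ multiplications in total, so its order is optimal precisely when $A=O(M)$. In the limit of part \textbf{c)} with $A\leq M$, its multiplication count can be reduced by a factor of four and no more.

\section{Lower bound for \texorpdfstring{$\Q$}{Q}}\label{sec:lower_q}
When $M=1$ or $M<K$, Engstr{\o}m's $\Theta(M)$ cost matches the length of $\q_a$. It remains to consider $K\leq M$, where step 2 works with $\S_a\S_a^\top$.

In this section, the new inputs are the entries of $\S_a$ and arbitrary functions of $(\X,\Y\Y^\top)$. Since $\S_1\S_1^\top=\X^\top\Y\Y^\top\X$ and $\S_{i+1}=(\I-\p_i\w_i^\top)\S_i$, these functions include every $\S_i\S_i^\top$ with its eigendecomposition. They also include all of $\W$, $\P$, $\R$, and $\T$, even for future components. Together with the old inputs, they cover everything IKPLS has computed before $\q_a$.

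\begin{theorem}[Lower bound, $\Q$]\label{thm:q}
Let $2\leq a<K\leq\min(M,N)$ and $k=K-a+1$. Suppose that a step program outputs $\q_a$ on all $a$-regular datasets in a non-empty open set $\Omega$. Then, on one of these datasets, its number of multiplications is at least
\[
\frac{k(2M-k-3)}{4}\geq\frac{k(M-2)}{4}.
\]
\begin{proof}
Choose a base in $\Omega$. Apply Lemma~\ref{lem:family} within a small neighborhood of it, with $\Om=\I$ and $\Hm'=\Hm_{a-2}$. This gives datasets $(\X',\Y')$ that depend only on $\vu\in\cC$. Let $\V$ be an orthogonal $M\times M$ matrix with $\V\s_{a-1}=\s_{a-1}$, so near $\I$ that all datasets $(\X',\Y'\V)$ lie in $\Omega$.

Replacing $\Y'$ by $\Y'\V$ multiplies each $\S_i'$ by $\V$ on the right and each $\q_i'$ by $\V^\top$ on the left. It leaves $\W$, $\P$, $\R$, and $\T$ unchanged. The required output is therefore $\Z\vv$, where $\vv=\varepsilon\vu/\norm{\E\vu}^2$ and $\Z$ is the restriction of $\V^\top\S^\top$ to $\cU$. Fix one $\V$ for each attainable $\Z$.

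The history depends only on $\V$, while $\X'$ and $(\Y'\V)(\Y'\V)^\top$ depend only on $\vu$. The current deflated matrix is
\[
\S_a'\V=\S\V-\p'_{a-1}\s_{a-1}^\top.
\]
Each of its entries is a function of $\V$ minus a function of $\vu$. Replacing each such input by a subtraction puts the program in the form required by Lemma~\ref{lem:count}, without adding a multiplication.

Since $k<M$, the space $\S^\top\cU=\row(\S)$ has dimension $k+1$, and it contains $\s_{a-1}$. Fix an orthonormal basis of the $k$-dimensional subspace of $\row(\S)$ orthogonal to $\s_{a-1}$. The map $\Z$ is an injective affine function of the images of this basis under $\V^\top$. These images range over an open set of orthonormal $k$-frames in the $(M-1)$-dimensional space $\s_{a-1}^\perp$. The attainable maps thus form a manifold of dimension
\[
k(M-1)-\frac{k(k+1)}2=\frac{k(2M-k-3)}2.
\]
Lemma~\ref{lem:count}\textbf{b)} gives the first bound, and $k\leq M-1$ gives the second.
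\end{proof}
\end{theorem}

For $2\leq a\leq K/2$, the ordinary $\Theta(KM)$ product is therefore optimal up to a constant factor. The next proposition shows that, in this model, Theorem~\ref{thm:q} has the right order for every $a$, and the right constant when $k\to\infty$ and $k/M\to0$.

\begin{proposition}\label{prop:q}
For the sizes in Theorem~\ref{thm:q}, some step program computes $\q_a$ with $M\lceil(k+1)/2\rceil$ multiplications.
\begin{proof}
Equations~\eqref{eq:step5} and~\eqref{eq:known} give $\s_a=\S_{a-1}^\top\vu$ with $\vu=\w_a-\w_{a-1}\p_{a-1}^\top\w_a$. Let the $k+1$ columns of $\mb B$ be an orthonormal basis of $\col(\W_{a-2})^\perp$, chosen as a function of $\W_{a-2}$. Then
\[
\q_a=(\S_{a-1}^\top\mb B)(\mb B^\top\vu/\tau_a).
\]
The first factor consists of old inputs and the second of new inputs. Apply Equation~\eqref{eq:winograd}, in which the terms $x_1x_2$ are old inputs and the terms $y_1y_2$ are new inputs.
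\end{proof}
\end{proposition}

\section{Operation counts}\label{sec:counts}
Table~\ref{tab:counts} evaluates the bounds for $\R$ with $K=1000$, $A=30$, and any $N\geq59$. It counts multiply-add instructions. Each contains one addition, so the bound on additions applies. Even without Proposition~\ref{prop:sharp}, the better of the two simple formulas is within a factor of $2.3$ of the lower bound in every row.

\begin{table}[h]
\centering
\begin{tabular}{rrrrr}
\toprule
$M$ & Equation~\eqref{eq:step3} & Equation~\eqref{eq:direct} & Equation~\eqref{eq:short} & Lower bound\\
\midrule
2  & 870\,000 & 435\,870 & 116\,000 & 54\,836\\
5  & 870\,000 & 437\,175 & 290\,000 & 129\,240\\
10 & 870\,000 & 439\,350 & 580\,000 & 232\,580\\
30 & 870\,000 & 448\,050 & 1\,740\,000 & 397\,880\\
\bottomrule
\end{tabular}
\caption{Total cost of $\R$. The columns are $KA(A-1)$, $(K+M)A(A-1)/2$, $2KM(A-1)$, and $\sum_{a=3}^AD_a$. The $\Theta(M)$ cost of each $\s_a$ and $\h_a$ is omitted.}
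\label{tab:counts}
\end{table}

These are exact-arithmetic counts, and I have not measured runtimes or analyzed rounding errors. Short recurrences can lose orthogonality in floating-point arithmetic even with one response \citep{bjorck2017}, so the new formulas should be tested before they are adopted.

\section{Conclusion}\label{sec:conclusion}
The computation of $\R$ in IKPLS admits an asymptotic improvement. Theorem~\ref{thm:identity} gives a recurrence whose cost per component does not grow with the number of components. Theorem~\ref{thm:r} and Corollary~\ref{cor:total} show that the resulting total of $\Theta(KA\min(A,M))$ is optimal, and Proposition~\ref{prop:sharp} attains the optimal leading constants when $M/K\to0$ and $\min(A,M)\to\infty$.

For $\Q$, Theorem~\ref{thm:q} shows that the case distinction of \citet{engstrom2026} is necessary. When $K\leq M$, no identity among the quantities IKPLS has already computed yields each loading in $O(M)$ operations.

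The lower bounds concern the two steps in their place within the IKPLS iteration. They do not bound the cost of algorithms that change step 2, access the data in a different order, or postpone $\R$ or $\Q$ to one matrix product at the end of the fit.

\end{document}
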